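# Optimal recovery of physical maps with nonoverlapping probes at logarithmic coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the order of $n$ nonoverlapping probes can be recovered from a noisy clone-probe hybridization matrix. The *quality* of a map is the fraction of true probe adjacencies it contains. We let $n\to\infty$ with about $\kappa n\ln n$ independent clones, independent errors, a false positive rate of about $\sqrt{\mu/n}$, and probe spacings whose limiting distribution has connected support. At this coverage, this is the noise scale on which recovery breaks down.

For all but countably many $\kappa$, the best possible quality is the maximizer of an explicit function of one variable, and it can be attained without knowing the spacing. An algorithm that runs in time nearly linear in the size of the matrix comes arbitrarily close to this optimum under a condition on the spacing, which holds, for example, for uniformly distributed gaps.

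We also characterize the limiting quality of optimal solutions to the Hamming-distance traveling-salesman problem and to 2-Consecutive-Ones Mapping. Suppose the gaps have a continuous positive density. As $\mu\to0$ with the Hamming quality held fixed, 2-Consecutive-Ones Mapping is strictly better, and closes all but a vanishing fraction of the distance to the optimum. For large $\mu$ there are coverages at which its quality is zero while the Hamming quality is near one.

**Keywords** Computational biology, physical mapping of chromosomes, sampling without replacement protocol, consecutive ones property, planted Hamiltonian path

## 1 Introduction

A physical map records the order of landmarks along a chromosome. In the sampling-without-replacement protocol [17], the landmarks are pairwise nonoverlapping clones, called probes, taken from a library of equal-length clones. The remaining clones are tested against the probes, and the outcomes form a 0-1 matrix $H$. A clone can truly overlap at most two probes, and these must be neighbors. Errors hide some of these pairs and create many spurious ones.

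Two combinatorial objectives have been used to extract an order from $H$. The older one minimizes the total Hamming distance between consecutive columns [7]. Christof and Kececioglu [6] introduced the other, *2-Consecutive-Ones Mapping* (2-COP), which deletes as few ones as possible so that each row retains at most a single one or an adjacent pair.

In their simulations 2-COP recovered more true adjacencies, and they suggested that it is the better model. They also asked whether its orders are adequate for the full problem, in which the spacing of the probes enters the likelihood. Both questions call for a benchmark: how many adjacencies can *any* method recover?

In this paper we compute this benchmark in the asymptotic regime of Section 2, and measure both objectives against it.

- Theorem 1 gives the optimal quality as the global maximizer of a function $\Phi$, whenever this maximizer is unique.
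- Theorem 2 gives a fast algorithm whose quality approaches the point where $\Phi'$ first ceases to be positive, and a condition under which this is optimal.
- Theorems 3 and 4 characterize the quality of the two combinatorial objectives.
- Theorem 5 shows, for spacing distributions without atoms, that the suggestion of [6] is correct at low noise and can fail completely at high noise.

**Related work** Xiong et al. [19] proved that the Hamming objective is consistent, under assumptions on the clone distribution, as the number of clones tends to infinity. Kececioglu, Shete and Arnold [13] formulated the likelihood of order and spacing together.

Sharp thresholds for a hidden Hamiltonian cycle are known when every pair of vertices is measured independently. See Bagaria et al. [3], Ding et al. [8], and, for other sparse graphs, Hou and Liu [10]. For a subgraph planted in a random graph, Mossel et al. [16] study all-or-nothing recovery, and Lee et al. [14] give a variational formula for partial recovery of weakly dense subgraphs.

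Hybridization data differ because a single row supports many pairs, of which at most one is a genuine overlap. Identifying one adjacency changes the evidence for the others, so the pair counts are not a sufficient statistic.

Several of our techniques have precedents. We split likelihoods by their overlap with the truth, as in Scarlett and Cevher [18]. The algorithm follows the idea of successive decoding in Joseph and Barron [12], and the contrast between local and global optima of a potential is familiar from superposition codes [5]. To find false orders with good scores we combine planting [1] with concentration, in the manner of Frieze [9]. The function in Theorem 4 is analogous to the first-moment curve for group testing of Iliopoulos and Zadik [11].

**Plan of the paper** Section 2 states the model. Section 3 gives the optimal quality, and Section 4 the algorithm. Section 5 analyzes and compares the two objectives. We close with some open problems. The proofs are in the Appendix.

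## 2 The problem

As in [6], we take the probes to be nonoverlapping, do not model their sequential selection, and ignore chimeras and repeats.

Give probes and clones unit length. Let $g_j$ be the gap after the $j$th probe, and let $\bar g$ be the average gap. Each of $m$ clones is placed independently and uniformly. Entries of $H$ are then corrupted independently, with false positive rate $\rho$ and false negative rate $\eta$.

The errors can equivalently be generated in two steps. First keep each true one with probability $1-\eta/(1-\rho)$. Then turn on every entry with probability $\rho$. After the first step, a row consists of the two probes around gap $j$ with probability $\theta_j/n$, where

$$\theta_j=\frac{(1-\eta)^2\max\{0,1-g_j\}}{1+\bar g}+o(1).\tag{1}$$

We call $\theta_j$ the *strength* of the adjacency. Our results use only the following description, in which a row is identified with its set of ones.

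**Definition 1 (Hybridization model)** The true order $\pi=(v_1,\dots,v_n)$ is uniformly random. Numbers $\theta_j,\sigma_j\in[0,2]$, with total at most $n$, are given. The rows $R_1,\dots,R_m$ are independent copies of $X\cup W$, where $X$ and $W$ are independent and

- $X$ is $\{v_j,v_{j+1}\}$ with probability $\theta_j/n$, is $\{v_j\}$ with probability $\sigma_j/n$, and is otherwise empty;
- $W$ contains each probe independently with probability $\rho$.

Let $T$ be the set of pairs adjacent in $\pi$. The *quality* of an order is the fraction of the pairs in $T$ that are adjacent in it. □

We call a pair of probes an *edge*, which is *true* if it lies in $T$ and *false* otherwise. The strength of a true edge $e$ is written $\theta_e$.

**Throughout the paper we assume the following as $n\to\infty$.**

1. $m/(n\ln n)\to\kappa$ and $n\rho^2\to\mu$, where $0<\kappa,\mu<\infty$.
2. The empirical distribution of the strengths converges to the law of $t(x)$, where $x$ is uniform on $[0,1]$ and $t$ is continuous and nonincreasing.
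3. The function $A(q):=\int_0^q t(x)\,dx$ satisfies $A(1)<1$.

Under (1), the last assumption holds for any fixed $\eta>0$. We fix $\alpha>0$ with $A(1)<1-\alpha$. Our reconstruction methods use $\mu$ and $\alpha$, but not $t$ or the strengths. We write "w.h.p." for "with probability tending to one."

## 3 A penalized-likelihood formulation

**Definition 2** A *partial map* $(F,w)$ is the edge set $F$ of a collection of vertex-disjoint paths, with weights $w_e\in[0,2]$ that are multiples of $1/\lceil\ln n\rceil$ and sum to at most $(1-\alpha)n$. Its *score* is

$$\ell(F,w):=\sum_{i=1}^m\ln\Lambda_{F,w}(R_i),\qquad \Lambda_{F,w}(R):=1-\frac1n\sum_{e\in F}w_e+\frac1\mu\sum_{e\in F,\ e\subseteq R}w_e .$$

*Penalized-Likelihood Mapping* finds a partial map that maximizes $\ell(F,w)-|F|\ln n$, and concatenates its paths arbitrarily. □

Here $\Lambda_{F,w}\ge\alpha$ approximates the likelihood ratio of a row against pure noise when the edges of $F$ are known to be true.

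To describe its limit, let $\Pi$ be a Poisson process of rate $\mu$ on $[0,1]$, and set

$$\Lambda(q):=1-A(q)+\frac1\mu\sum_{x\in\Pi,\ x\le q}t(x),$$

$$J(q):=E[\Lambda(q)\ln\Lambda(q)],\qquad \Phi(q):=\kappa J(q)-q .$$

In units of $n\ln n$, the term $\kappa J(q)$ is the evidence for the strongest fraction $q$ of the adjacencies, and $q$ is the cost of naming them.

**Theorem 1** *Suppose $\Phi$ has a unique maximizer $q^*$ on $[0,1]$.*

(i) *Penalized-Likelihood Mapping has quality at least $q^*-o(1)$ w.h.p.*

(ii) *Every method has expected quality at most $q^*+o(1)$, even if it is given $\rho$ and the sequences $(\theta_j)$ and $(\sigma_j)$.*

The maximizer is unique for all but countably many $\kappa$. Indeed, $\max_q\,(J(q)-q/\kappa)$ is convex in $1/\kappa$, and has a corner wherever there are two maximizers.

## 4 Constructing a map

The following algorithm has a parameter $\delta>0$. Let $c_e$ be the number of rows that contain edge $e$.

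1. For every edge $e$, let $w_e$ be $nc_e/m-\mu$, clipped to $[0,2]$ and rounded down to a multiple of $1/\lceil\ln n\rceil$. Set $F=\emptyset$.

2. Perform $\lceil\ln n\rceil$ rounds. At the start of a round compute $\Lambda_i=\Lambda_{F,w}(R_i)$ for each row, and for each $e\notin F$ the *gain*
$$\gamma(e):=\sum_{i:\,e\subseteq R_i}\ln\Bigl(1+\frac{w_e}{\mu\Lambda_i}\Bigr)-\sum_{i=1}^m\frac{w_e}{n\Lambda_i}.$$
Then scan the edges with $\gamma(e)\ge(1+\delta)\ln n$ in any order, adding each to $F$ if the result is still a partial map.

3. Concatenate the paths of $F$.

A row that is already explained by an accepted edge has a larger $\Lambda_i$, and so lends less support to its other pairs.

Since $\sum_i|R_i|^2=O(mn)$ w.h.p., the algorithm uses $O(mn\ln n)$ arithmetic operations. The weights also estimate the strengths, with average error $o(1)$ over the true edges.

Let

$$h(b,\theta):=(b+\theta)\ln(1+\theta/b)-\theta .$$

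The process $\Lambda(q)$ has drift $-t(q)$, and jumps of size $t(q)/\mu$ at rate $\mu$. Differentiating $J$ therefore gives

$$J'(q)=E\,h\bigl(\mu\Lambda(q),t(q)\bigr).\tag{2}$$

Let $q^\circ$ be the least $q$ with $\kappa J'(q)\le1$, or $1$ if there is none.

**Theorem 2** *The following properties hold.*

(i) *For every $\varepsilon>0$ and every sufficiently small fixed $\delta>0$, the algorithm has quality at least $q^\circ-\varepsilon$ w.h.p.*

(ii) *Suppose that on $(q^\circ,1)$ the function $t$ is continuously differentiable and*
$$-t'(q)>\frac{t(q)^2}{2(1-A(q))}.\tag{3}$$
*Then $q^\circ$ is the unique maximizer of $\Phi$, so the algorithm is within $\varepsilon$ of optimal.*

For gaps uniform on $[0,1]$ we have $t(q)=\frac23(1-\eta)^2(1-q)$. Then (3) holds on all of $(0,1)$, so part (ii) applies for every $\kappa$ and $\mu$.

Choosing nonoverlapping probes at random until no more fit is the random parking process, whose gap law has a continuous positive density on $(0,1]$ [4]. For any such law $t(1)=0$ and $t'(1)<0$, so (3) holds on some interval $(q_1,1)$. Since $h$ is convex in $b$, equation (2) gives $J'(q)\ge h(\mu,t(q))$. Part (ii) therefore applies whenever $\kappa>1/h(\mu,t(q_1))$.

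These theorems also settle the other noise levels at this coverage, because further false positives can always be added artificially.

- We have $J(q)\le\operatorname{Var}\Lambda(q)\le4q/\mu$, so $q^*=0$ for $\mu>4\kappa$. Hence the optimal quality tends to $0$ if $n\rho^2\to\infty$.
- If $t>0$ on $[0,1)$, then $q^\circ\to1$ as $\mu\to0$. Hence the optimal quality tends to $1$ if $n\rho^2\to0$.

## 5 The two combinatorial objectives

Call an order *near-optimal* for an objective if its value is within $o(m)$ of the optimum. This includes every exact solution, however ties are broken.

### 5.1 Hamming distance

Let $\tau>0$ solve $\kappa h(\mu,\tau)=1$, and let $q_H$ be the length of the interval $\{q:t(q)>\tau\}$.

**Theorem 3** *Suppose $t$ takes the value $\tau$ at most once. Then w.h.p. every near-optimal order for the Hamming-distance objective has quality $q_H+o(1)$.*

### 5.2 2-Consecutive-Ones Mapping

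Let $U$ be the number of rows that contain no adjacent pair of a given order. The number of ones that 2-COP must delete for this order is $\sum_i\max\{0,|R_i|-1\}-m+U$. Thus 2-COP minimizes $U$.

Write $d(x\|p):=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$, and define

$$u(q):=(1-A(q))e^{-\mu q},\qquad p(q):=e^{-\mu(1-q)},$$

$$z(q):=\min\bigl\{u(q)x\ :\ 0\le x\le p(q),\ \ \kappa\,u(q)\,d(x\|p(q))\le1-q\bigr\}.$$

Here $u(q)$ is the fraction of rows left unexplained by the strongest $qn$ true edges. The value $z(q)$ is the fraction left after the best choice of false edges.

**Theorem 4** *The minimum of $U/m$ converges in probability to $\min_q z(q)$. W.h.p., every near-optimal order for 2-COP has quality within $o(1)$ of a minimizer of $z$.*

### 5.3 Comparison

In the next theorem $q_C$ is any minimizer of $z$, and $q^*$ is any maximizer of $\Phi$.

**Theorem 5** *Suppose $t$ is strictly decreasing and $t(0)\le1$.*

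(i) *Fix $q_0\in(0,1)$ and take $\kappa=1/h(\mu,t(q_0))$, so that $q_H=q_0$. As $\mu\to0$, both $q=q_C$ and $q=q^*$ satisfy*
$$t(q)=t(q_0)\left(1+\frac{\ln(1-A(q_0))+o(1)}{\ln(1/\mu)}\right).$$
*Hence $q_C>q_H$ for small $\mu$. If moreover $t'(q_0)$ exists and is negative, then*
$$\frac{q^*-q_C}{q^*-q_H}\to0.$$

(ii) *Take $\kappa=-1/\ln(1-e^{-\mu})$. Then $q_C=0$ for every $\mu$, while $q_H\to1$ as $\mu\to\infty$.*

Part (i) answers both questions of [6] at low noise, since $q^*$ bounds even a method that knows the spacing. The simulations in [6] have $n\rho^2$ at most about $0.01$, and their ranking of the two objectives agrees with part (i).

In part (ii), so many rows contain an adjacent pair by chance that a false order can explain more rows than the true one.

## 6 Conclusion

At logarithmic coverage, the optimal quality of a map and the quality of both combinatorial objectives are determined by explicit one-dimensional problems. Neither objective dominates the other. Under condition (3), a simple reweighting algorithm comes arbitrarily close to the best possible quality.

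**Further research** Some condition in Theorem 2(ii) is needed. If all strengths have the same positive value, $J$ is strictly convex. For $1/J(1)<\kappa<1/J'(0)$ we then have $q^*=1$ but $q^\circ=0$, and we do not know whether any polynomial-time method succeeds. Our results also leave open constant coverage, and the effect of errors made while the probes are being selected.

## A Proofs

We condition on $\pi$, except when discussing its posterior distribution. Error terms are uniform over the families considered.

We use two counting facts. For $f\le n$, there are at most $n^{2f}/f!\le n^fe^n$ sets of $f$ edges. The fraction of orders in which $k$ given edges are all adjacencies is at most

$$2^n(n-k)!/n!\le n^{-k}(2e)^n.\tag{4}$$

Subsets of $T$, weights of a partial map, and round numbers of its edges each contribute only $e^{O(n\ln\ln n)}=e^{o(m)}$ choices.

### A.1 Properties of the row distribution

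Let $G\supseteq T$ be a graph of maximum degree at most $6$. For a row $R$ and $e\in G$, let $N_e$ indicate that $e\subseteq R$, and write $N_S=\sum_{e\in S}N_e$. A *statistic* is a function of $(N_e)_{e\in G}$ defined on all nonnegative integer vectors. Different statistics may use different graphs $G$. For example,

$$\Lambda_{F,w}=1+\sum_{e\in F}w_e\Bigl(\frac{N_e}\mu-\frac1n\Bigr).$$

For $D\subseteq T$, we write $\Lambda_D$ and $\ell(D)$ when the weights are the exact strengths. For large $n$, $\Lambda_D\ge\alpha$.

We compare the actual row law with two idealized laws.

- Under $E_0$, the $N_e$ are independent Poisson variables with mean $\mu/n$.
- Under $E_1$, we start from these variables and add one to at most one of them, choosing $e\in T$ with probability $\theta_e/n$.

The second law has density $\Lambda_T$ with respect to the first. Under both, the counts of false edges are independent Poisson variables, independent of the counts of true edges.

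**Lemma 1** *Fix a constant $K$.*

(i) *If $|\varphi|\le Ke^{KN_G}$, then $E\varphi=E_1\varphi+o(1)$.*

(ii) *In a family of $e^{o(m)}$ statistics with $|\psi|\le K(1+N_G)$, w.h.p. every member satisfies $\sum_i\psi(R_i)=mE_1\psi+o(m)$.*

(iii) *Consider a family of statistics with $|\psi|\le K(1+N_G)$ and $E_1e^\psi=1$. Suppose each has an integer cost $f\in[0,n]$, and at most $n^fe^{o(m)}$ have cost $f$. Then w.h.p. every member satisfies $\sum_i\psi(R_i)\le f\ln n+o(m)$.*

**Proof** (i) The indicator of $e\subseteq W$ is independent of the indicators of all edges disjoint from $e$. By the Chen-Stein process bound [2, Theorem 2], the total variation distance of these indicators from independent Poisson variables of mean $\rho^2$ is $O(b_1+b_2)$. Here $b_1=O(n\rho^4)$ is the sum of products of probabilities over pairs of intersecting edges, and $b_2=O(n\rho^3)$ is the sum of joint probabilities over distinct intersecting edges. Both tend to zero. Changing the means to $\mu/n$ costs a further $o(1)$.

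Adding $X$ contributes only $X$ itself, if it is an edge, unless $W$ meets $X$ or its neighbors in $G$. That has probability $O(\rho)$. So the actual and idealized laws are at distance $o(1)$.

Split $G$ into at most seven matchings. The number of edges of one matching inside $W$ is binomial with bounded mean, and $X$ changes $N_G$ by at most $12$. By Hölder's inequality, each exponential moment of $N_G$ is bounded uniformly in $n$. The same holds for the idealized law. The claim now follows from the Cauchy-Schwarz inequality.

(ii) By these moment bounds and Bernstein's inequality, a deviation of $\varepsilon m$ from the mean has probability $e^{-\Omega(\varepsilon^2m)}$ for $\varepsilon\le1$. Take a union bound, with $\varepsilon\to0$ slowly, and apply (i).

(iii) By (i), $E\prod_ie^{\psi(R_i)}=e^{o(m)}$. Apply Markov's inequality and a union bound. □

Let $T_q$ consist of the $\lfloor q(n-1)\rfloor$ strongest true edges.

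**Lemma 2** *Let $F$ be the edge set of vertex-disjoint paths, with arbitrary weights in $[0,2]$, and let $D=F\cap T$.*

(i) *$E_1[\Lambda_{F,w}/\Lambda_D]=1$.*

(ii) *$E_1\ln\Lambda_D\le J(|D|/n)+o(1)$, with equality up to $o(1)$ when $D=T_q$.*

(iii) *If $e\in T\setminus D$ and $\varphi$ is a bounded function of the counts on $D$, then $E_1[N_e\varphi]=\frac1nE_0[(\mu\Lambda_D+\theta_e)\varphi]$.*

**Proof** Under $E_0$, the conditional expectation of $\Lambda_T$ given the counts on $F$ is $\Lambda_D$. So the expectation in (i) equals $E_0\Lambda_{F,w}=1$. Part (iii) follows in the same way, using $\operatorname{Var}_0N_e=\mu/n$.

Likewise, $E_1\ln\Lambda_D=E_0[\Lambda_D\ln\Lambda_D]$. This expression is symmetric in the strengths. It is convex in each strength, with derivative zero at zero, so it is nondecreasing in each. Among sets of a given size it is therefore largest for the strongest edges.

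Finally, $\Lambda_{T_q}$ is a shifted compound Poisson variable with bounded moments, and converges in distribution to $\Lambda(q)$. Hence $E_1\ln\Lambda_{T_q}\to J(q)$. The convergence is uniform in $q$, because the functions are monotone and $J$ is continuous. □

### A.2 Proof of Theorem 1

*The score.* For a partial map, write $D=F\cap T$, $q=|D|/n$ and $f=|F\setminus T|$. Apply Lemma 1(iii) to $\ln(\Lambda_{F,w}/\Lambda_D)$ with cost $f$, and Lemma 1(ii) to $\ln\Lambda_D$. By Lemma 2, w.h.p. all partial maps satisfy

$$\ell(D)\le mJ(q)+o(m),\qquad \ell(F,w)\le\ell(D)+f\ln n+o(m).\tag{5}$$

On the other hand, $T_{q^*}$ with its strengths rounded down has score $mJ(q^*)+o(m)$ w.h.p.

For fixed $\delta\ge0$, let $F_\delta$ maximize $\ell(F,w)-(1+\delta)|F|\ln n$. Comparing it with $T_{q^*}$ gives

$$\Phi(q)-\delta q-\delta f/n\ \ge\ \Phi(q^*)-\delta q^*-o(1).$$

With $\delta=0$ this forces $q\to q^*$, which proves part (i).

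With $\delta>0$ it gives $\Phi(q)\ge\Phi(q^*)-\delta-o(1)$ and $f/n\le q^*-q+o(1)$. So for every $\varepsilon>0$ we can choose $\delta>0$ such that w.h.p.

$$\bigl||F_\delta\cap T|-q^*n\bigr|\le\varepsilon n,\qquad |F_\delta\setminus T|\le\varepsilon n.\tag{6}$$

*The posterior.* Let $\pi'$ be an order with edge set $T'$, and let $\theta',\sigma'$ be the parameters it assigns to edges and probes. Relative to pure noise $R=W$, its row law has density

$$L_{\pi'}(R)=1-\sum_{e\in T'}\frac{\theta'_e}n-\sum_v\frac{\sigma'_v}n+\sum_{v\in R}\frac{\sigma'_v}{n\rho}+\sum_{e\in T',\,e\subseteq R}\frac{\theta'_e}{n\rho^2}.$$

Under the actual row law, the two sums involving $\sigma'$ cancel up to an error of mean square $O(1/(n\rho))$. Hence $E|L_{\pi'}-\Lambda_{T',\theta'}|=o(1)$. For $D=T\cap T'$, Lemmas 1(i) and 2(i) now give $E[L_{\pi'}/\Lambda_D]=1+o(1)$.

Put $Z=\frac1{n!}\sum_{\pi'}\prod_iL_{\pi'}(R_i)$, and let $Z_D$ be the part of this sum with $T\cap T'=D$. By (4),

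$$E\bigl[Z_De^{-\ell(D)}\bigr]\le n^{-|D|}e^{o(m)}.$$

Write $M=n\ln n$. Markov's inequality, a union bound and (5) show that w.h.p., for all $D\subseteq T$,

$$Z_D\le e^{M\Phi(|D|/n)+o(m)}.\tag{7}$$

We next bound $Z$ from below. Fix $\varepsilon'>0$, and let $\mathcal E$ be the event that some partial map has $\ell(F,w)-|F|\ln n\ge M(\Phi(q^*)-\varepsilon')$. We have seen that $\mathcal E$ holds w.h.p.

Under pure noise, each $\Lambda_{F,w}$ has mean $1+o(1)$. Also $\sum_{(F,w)}n^{-|F|}\le e^{o(m)}$. So under pure noise $\mathcal E$ has probability at most $e^{-M(\Phi(q^*)-\varepsilon')+o(m)}$. Since $Z$ is the density of the law of $H$ relative to pure noise,

$$P\bigl(\mathcal E\text{ and }Z\le e^{M(\Phi(q^*)-2\varepsilon')}\bigr)\le e^{-\varepsilon'M+o(m)}.$$

Thus $Z\ge e^{M\Phi(q^*)-o(m)}$ w.h.p.

An order drawn from the posterior has $T\cap T'=D$ with probability $Z_D/Z$. There are fewer than $2^n$ sets $D$, so (7) and the uniqueness of $q^*$ imply $|T\cap T'|/n\to q^*$ in probability.

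Let $p_e=P(e\in T\mid H)$. Given $H$, the sets $T$ and $T'$ are independent and identically distributed. Therefore

$$E\sum_ep_e^2=(q^*+o(1))n.$$

*Arbitrary methods.* The set $F_\delta$ is a function of $H$. Using $p_e^2\ge2p_e-1$ and (6),

$$E\sum_{e\in F_\delta}p_e^2\ \ge\ E|F_\delta\cap T|-E|F_\delta\setminus T|\ \ge\ (q^*-2\varepsilon-o(1))n.$$

Hence $E\sum_{e\notin F_\delta}p_e^2\le(2\varepsilon+o(1))n$.

If a method outputs the edge set $\hat T$, the Cauchy-Schwarz inequality gives

$$E|\hat T\cap T|=E\sum_{e\in\hat T}p_e\le E|F_\delta\cap T|+\Bigl(n\,E\sum_{e\notin F_\delta}p_e^2\Bigr)^{1/2}\le\bigl(q^*+\varepsilon+\sqrt{2\varepsilon}+o(1)\bigr)n.$$

Letting $\varepsilon\to0$ proves part (ii). □

### A.3 Proof of Theorem 2

(i) For $e\in T$, the count $c_e$ is binomial with success probability $(\mu+\theta_e+o(1))/n$. Since $m/n\to\infty$, we have $E|w_e-\theta_e|=o(1)$. So w.h.p.

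$$\sum_{e\in T}|w_e-\theta_e|=o(n).\tag{8}$$

*Few false edges are accepted.* A *history* is a partial map together with a round number for each of its edges. For a fixed history, let $F_s$ be the edges accepted before round $s$, and let $B_s$ be the false edges accepted in round $s$. The total gain of the false edges is $\sum_i\psi(R_i)$, where

$$\psi=\sum_s\sum_{e\in B_s}\Bigl[N_e\ln\Bigl(1+\frac{w_e}{\mu\Lambda_{F_s,w}}\Bigr)-\frac{w_e}{n\Lambda_{F_s,w}}\Bigr].$$

For a false edge, $E_1(1+a)^{N_e}=e^{a\mu/n}$. Integrating out the counts on $B_s$, from the last round to the first, gives $E_1e^\psi=1$.

At most $n^fe^{o(m)}$ histories have $f$ false edges, so Lemma 1(iii) applies to all histories at once. For the actual history it gives $(1+\delta)f\ln n\le f\ln n+o(m)$. Hence w.h.p. $f\le\varepsilon_nn$, for a deterministic sequence $\varepsilon_n\to0$.

*Few true edges are blocked.* By (8) and $A(1)<1-\alpha$, the bound on total weight never prevents an insertion. A true edge blocked for another reason either meets an accepted false edge, or joins the ends of a path of $F$ that contains one. At the end of any round, at most $5f=o(n)$ true edges are in this position.

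*Progress.* Put $I(q,\theta)=E\,h(\mu\Lambda(q),\theta)$. Suppose $F$ lacks only $o(n)$ edges of $T_q$ at the start of a round, and that $q'<1$ satisfies $\kappa I(q,t(q'))\ge1+2\delta$. We claim that after the round $F$ lacks only $o(n)$ edges of $T_{q'}$.

Let $D=F\cap T$, and let $S$ be the set of edges in $T_{q'}\setminus F$ whose gain is below $(1+\delta)\ln n$. It suffices to show that $|S|=o(n)$.

Since $f\le\varepsilon_nn$, there are $e^{o(m)}$ possibilities for $F$, $S$ and their weights. So Lemma 1(ii) applies to the statistic whose sum over the rows is $\sum_{e\in S}\gamma(e)$.

In the $E_1$-mean of this statistic, replace each $w_e$ by $\theta_e$, and $\Lambda_{F,w}$ by $\Lambda_D$. The mean changes by $o(1)$. This follows from (8) and $f=o(n)$, which give $E_1(\Lambda_{F,w}-\Lambda_D)^2=o(1)$, and from the fact that the functions involved are Lipschitz for $\Lambda\ge\alpha$. Lemma 2(iii) and $E_1[1/\Lambda_D]=1$ then give

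$$\sum_{e\in S}\gamma(e)=\frac mn\sum_{e\in S}E_0\,h(\mu\Lambda_D,\theta_e)+o(m).$$

The function $h$ is increasing in $\theta$ and convex in $b$, because

$$h_\theta=\ln(1+\theta/b),\qquad h_{bb}=\frac{\theta^2}{b^2(b+\theta)}.$$

Every $e\in S$ has $\theta_e\ge t(q')-o(1)$. By Jensen's inequality,

$$E_0\,h(\mu\Lambda_D,\theta_e)\ge E_0\,h(\mu\Lambda_{D\cap T_q},\theta_e)\ge I(q,t(q'))-o(1).$$

Hence $(1+\delta)|S|\ln n\ge(1+2\delta)|S|\ln n-o(m)$, which proves the claim.

We may assume $q^\circ>\varepsilon$. Take $\delta$ small enough that $\kappa J'\ge1+3\delta$ on $[0,q^\circ-\varepsilon/2]$. By (2) and uniform continuity, the claim applies on this interval with a fixed positive step $q'-q$. Starting from $q=0$, a bounded number of rounds reaches $q^\circ-\varepsilon/2$. Accepted edges are never removed, so part (i) follows.

(ii) Write $b=\mu\Lambda(q)$ and $t=t(q)$. Differentiating (2),

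$$J''(q)=t'(q)\,E\ln(1+t/b)+\mu\,E\bigl[h(b+t,t)-h(b,t)-t\,h_b(b,t)\bigr].$$

With $x=t/(b+t)$, the bracket equals

$$\int_0^t\frac{(t-s)\,t^2}{(b+s)^2(b+s+t)}\,ds\ \le\ \frac{t^4}{b(b+t)^2}=\frac{t^2}{b}\,x^2.$$

Now $\mu/b\le1/(1-A(q))$. Also

$$\ln(1+t/b)=-\ln(1-x)\ge x+\tfrac{x^2}2+\tfrac{x^3}3+\tfrac{x^4}4\ge2x^2,$$

since $1/x+1/2+x/3+x^2/4$ decreases to $25/12$ on $(0,1]$. Therefore, on $(q^\circ,1)$,

$$J''(q)\le\Bigl(t'(q)+\frac{t^2}{2(1-A(q))}\Bigr)E\ln(1+t/b)<0.$$

So $\Phi$ is strictly increasing before $q^\circ$ and strictly decreasing after it. □

### A.4 Completing a map with false edges

Theorems 3 and 4 require false edges that score as well as the union bound permits. Fix $q<1$. A *completion* is a set $B$ of false edges such that $T_q\cup B$ is a Hamiltonian path.

We use one of two conventions for *active* rows. Either all rows are active and $u=1$, or the active rows are those containing no edge of $T_q$ and $u=u(q)$. In both cases a row is active with probability $u+o(1)$.

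**Lemma 3** *Let $\nu$ have density $g$ with respect to the Poisson law of mean $\mu(1-q)$, where $|\ln g(j)|=O(1+j)$. Suppose its relative entropy $\Delta=E_\nu\ln g$ satisfies $\kappa u\Delta<1-q$. Then for every bounded function $\varphi$, w.h.p.*

$$\Gamma:=\max_{B}\sum_{i\text{ active}}\varphi\bigl(N_B(R_i)\bigr)\ \ge\ m\,(uE_\nu\varphi-o(1)),$$

*where $B$ ranges over completions.*

**Proof** Every completion has $k=(1-q)n+O(1)$ edges. Number the $k+1$ paths of $T_q$ along the true order. List the odd-numbered paths in any order ending with path 1, followed by the even-numbered paths in any order beginning with path 4. This produces at least $k!\,e^{-O(n)}$ completions.

At most $2^n(k+1-|S|)!$ completions contain a given set $S$. So a uniformly random completion contains $S$ with probability at most $n^{-|S|}e^{O(n)}$.

Let $g_B=g(N_B)/E_1g(N_B)$ on active rows, and $g_B=1$ on other rows. By Lemma 1(i), $a_B:=Eg_B=1+o(1)$. Consider the *tilted experiment*: choose $B$ uniformly, then draw independent rows with density $g_B/a_B$ relative to the actual row law. The resulting matrix has density

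$$Y=\operatorname*{avg}_{B'}\ \prod_i\frac{g_{B'}(R_i)}{a_{B'}}$$

relative to the actual law. We show that $Y\le e^{o(m)}$ w.h.p. in the tilted experiment.

Condition on $B$. The exponential moments of $N_G$ remain bounded, so Lemma 1(i) and (ii) hold with $E_1[g_B\,\cdot\,]$ in place of $E_1$. For $S\subseteq B$, let $g_S$ be the $E_1$-conditional expectation of $g_B$ given the counts on $T\cup S$. It satisfies $|\ln g_S|=O(1+N_S)$.

If $B\cap B'=S$, then given these counts $g_B$ and $g_{B'}$ are independent, and both have mean $g_S$. Hence $E_1[g_Bg_{B'}/g_S]=1$. Splitting $Y$ according to $B\cap B'$ and applying Markov's inequality to each part, we get w.h.p.

$$Y\le e^{o(m)}\sum_{S\subseteq B}n^{-|S|}\prod_ig_S(R_i).\tag{9}$$

On an active row of the idealized tilted law, the $k$ counts on $B$ are exchangeable. Their relative entropy with respect to independent Poisson counts is $\Delta+o(1)$. Expand it by the chain rule. By exchangeability and convexity of relative entropy, the $k$ terms are nondecreasing. So the first $|S|$ terms account for at most a fraction $|S|/k$ of the total. It follows that

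$$E_1[g_B\ln g_S]\le u\Delta|S|/k+o(1).$$

By Lemma 1(ii) and $\kappa u\Delta<1-q$, w.h.p. $\sum_i\ln g_S(R_i)\le|S|\ln n+o(m)$ for all $S\subseteq B$. Then (9) gives $Y\le e^{o(m)}$.

In the tilted experiment, $B$ itself shows that $\Gamma\ge m(uE_\nu\varphi-o(1))$ w.h.p. By the bound on $Y$, this event has probability at least $e^{-o(m)}$ under the actual law.

Changing one row changes $\Gamma$ by $O(1)$. The bounded-differences inequality [15] therefore gives $P(|\Gamma-E\Gamma|\ge\varepsilon m)\le2e^{-\Omega(\varepsilon^2m)}$. This forces $E\Gamma\ge m(uE_\nu\varphi-o(1))$, and a second application proves the lemma. □

### A.5 Proof of Theorem 3

The Hamming distance between two columns is the sum of their column totals, minus $2c_e$ for the edge $e$ they form. W.h.p. every column total is $o(m)$. So up to $o(m)$, the objective is equivalent to maximizing $\sum c_e$ over the edges of the order.

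Let an order have true edges $D$ and false edges $B$. By Lemma 1(ii),

$$\sum_{e\in D}c_e=\frac mn\sum_{e\in D}(\mu+\theta_e)+o(m).$$

Apply Lemma 1(iii) to $\psi=N_B\ln(1+\tau/\mu)-\tau|B|/n$, with cost $|B|$. Using $\kappa h(\mu,\tau)=1$, we get $\sum_{e\in B}c_e\le\frac mn|B|(\mu+\tau)+o(m)$. So w.h.p. every order satisfies

$$\sum_{e\in D\cup B}c_e\le m(\mu+\tau)+\frac mn\sum_{e\in D}(\theta_e-\tau)+o(m).\tag{10}$$

This bound is attained up to $o(m)$ with $D=T_{q_H}$. If $q_H=1$, use the true order. Otherwise take $0<\tau'<\tau$, and apply Lemma 3 with all rows active, $\nu$ Poisson with mean $(\mu+\tau')(1-q_H)$, and $\varphi(j)=\min\{j,K\}$. Its hypothesis holds because $\Delta=(1-q_H)h(\mu,\tau')$. Then let $K\to\infty$ and $\tau'\to\tau$.

By (10), a near-optimal order must therefore satisfy

$$\sum_{e\in D}(\theta_e-\tau)\ge\sum_{e\in T}\max\{0,\theta_e-\tau\}-o(n).$$

The limiting distribution of strengths has no atom at $\tau$. So $D$ differs from $\{e\in T:\theta_e>\tau\}$ in $o(n)$ edges. □

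### A.6 Proof of Theorem 4

*Upper bound.* Let $q<1$, and abbreviate $u=u(q)$ and $p=p(q)$. Take $x$ with $z(q)/u<x<p$, so that $\kappa u\,d(x\|p)<1-q$. Apply Lemma 3 under the second convention, with

$$g(0)=\frac xp,\qquad g(j)=\frac{1-x}{1-p}\ \ (j\ge1),\qquad \varphi(j)=-\mathbf 1[j=0].$$

Here $\Delta=d(x\|p)$, so w.h.p. some order has $U\le m(ux+o(1))$. For $q=1$, the true order has $U=m(z(1)+o(1))$. Hence w.h.p. $\min U/m\le\inf z+o(1)$.

*Lower bound.* Let an order have true edges $D$, false edges $B$, and quality $q$. Put $p_B=e^{-\mu|B|/n}$. For fixed $\beta>0$, the statistic

$$\psi=\mathbf 1[N_D=0]\Bigl(-\beta\,\mathbf 1[N_B=0]-\ln(1-p_B+p_Be^{-\beta})\Bigr)$$

has $E_1e^\psi=1$. By Lemma 1(ii), the fraction of rows with $N_D=0$ is

$$\Bigl(1-\frac1n\sum_{e\in D}\theta_e\Bigr)e^{-\mu q}+o(1)\ \ge\ u(q)-o(1).$$

So Lemma 1(iii) shows that w.h.p. every order satisfies

$$-\beta\,\frac Um-u(q)\ln\bigl(1-p(q)+p(q)e^{-\beta}\bigr)\le\frac{1-q}\kappa+o(1).\tag{11}$$

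By a diagonal argument, there are events of probability tending to one on which the upper bound holds, and on which (11) eventually holds for each rational $\beta>0$.

Take any sequence of outcomes in these events, and any sequence of orders. Pass to a subsequence on which the quality tends to some $q$ and $U/m$ tends to some $\zeta$. For $x<p$ we have

$$d(x\|p)=\sup_{\beta>0}\bigl[-\beta x-\ln(1-p+pe^{-\beta})\bigr].$$

So (11) shows that $x=\zeta/u(q)$ is either at least $p(q)$, or feasible in the definition of $z(q)$. In both cases $\zeta\ge z(q)$.

For near-optimal orders we also have $\zeta\le\inf z$. Thus $q$ minimizes $z$ and $\zeta=\min z$, which proves both statements. □

### A.7 Proof of Theorem 5

(i) All limits here are as $\mu\to0$. Write $\lambda=\ln(1/\mu)$, $t_0=t(q_0)$ and $u_0=1-A(q_0)$. Uniformly for $\theta\in[0,2]$, we have $h(b,\theta)=\theta\ln(\theta/b)-\theta+o(1)$ as $b\to0$. In particular,

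$$1/\kappa=t_0(\lambda+\ln t_0)-t_0+o(1).\tag{12}$$

We show that both $q=q^*$ and $q=q_C$ tend to $q_0$ and satisfy

$$1/\kappa=t(q)\bigl(\lambda+\ln(t_0/u_0)\bigr)-t_0+o(1).\tag{13}$$

Subtracting (12) gives $\lambda(t(q)-t_0)\to t_0\ln u_0<0$, from which all the claims follow.

*The optimum.* We always have $\Lambda(q)\ge1-A(q)$, with equality with probability $1-O(\mu)$. Since $h$ is nonnegative and decreasing in $b$, equation (2) gives, uniformly in $q$,

$$J'(q)=t(q)\Bigl(\lambda+\ln\frac{t(q)}{1-A(q)}\Bigr)-t(q)+o(1).$$

So $\Phi$ converges uniformly to $A(q)/t_0-q$, whose unique maximizer is $q_0$. Hence $q^*\to q_0$, and the equation $\kappa J'(q^*)=1$ gives (13).

*2-COP.* Since $1-p(q)\le\mu$, we have $d(x\|p(q))\ge(1-x)\lambda-\ln2$. With (12) this gives, uniformly in $q$,

$$z(q)\ge1-A(q)-t_0(1-q)-o(1).$$

The limiting function on the right has the unique minimizer $q_0$, where it is positive. At $q_0$ the bound is asymptotically tight, because $d(x\|p(q_0))=(1-x)\lambda+O(1)$. Therefore $q_C\to q_0$ and

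$$\zeta:=z(q_C)\to u_0-t_0(1-q_0).$$

For small $\mu$ we thus have $0<\zeta<u(q_C)p(q_C)$, and the constraint defining $z(q_C)$ is tight. The function

$$q\mapsto q+\kappa\,u(q)\,d\bigl(\zeta/u(q)\,\|\,p(q)\bigr)$$

equals $1$ at $q_C$. It is at least $1$ nearby, since otherwise $z$ would take a value below $\zeta$. So its derivative vanishes at $q_C$.

Using $u'=-te^{-\mu q}-\mu u$ and $p'=\mu p$, this condition reads

$$\frac1\kappa=\bigl(te^{-\mu q}+\mu u\bigr)\ln r-\mu u\,(r-1),\qquad r:=\frac{u-\zeta}{u(1-p)},$$

with all functions evaluated at $q_C$. Since $\mu r\to t_0/u_0$ and $\mu\lambda\to0$, this is (13).

(ii) For this $\kappa$ we have $\kappa\,u(0)\,d(0\|p(0))=1$, so $z(0)=0$.

Let $0<q<1$. The function $-\ln(1-p)/p$ is increasing in $p$, and $A(q)<q$. Hence

$$\kappa\,u(q)\,d(0\|p(q))=\kappa\,(1-A(q))\,e^{-\mu}\,\frac{-\ln(1-p(q))}{p(q)}\ \ge\ 1-A(q)\ >\ 1-q.$$

So $z(q)>0$. Also $z(1)=u(1)>0$, and therefore $q_C=0$.

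Finally, for fixed $\theta>0$ we have $\kappa h(\mu,\theta)\sim e^\mu\theta^2/(2\mu)\to\infty$ as $\mu\to\infty$. Thus $\tau\to0$. Since $t>0$ on $[0,1)$, it follows that $q_H\to1$. □
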